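# AIC and $C_p$ on the Boundaries of Their Consistency Regions in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multivariate linear regression with $p$ responses, $k$ predictors and $n$ observations, where $p/n\to c$ and $k/n\to\alpha$. Bai, Choi, Fujikoshi and Hu found two curves in the $(\alpha,c)$ plane beyond which AIC and Mallows's $C_p$, respectively, over-specify the true model. Neither curve depends on the design. We ask what the rules select on these curves when all $2^k$ subsets are searched, and find that they behave in opposite ways. For $\alpha>0$ and every design, AIC selects either the true model or the full model, with explicit probabilities, in a window of width $1/n$. This all-or-nothing property has a sharp threshold at $k$ of order $\sqrt{n\log n}$. For nearly orthogonal designs, a jump in the selected size first appears at $k\approx1.79\sqrt n$. The $C_p$ rule depends on the design so strongly that every distribution on $[0,1]$ is a limit of the proportion of spurious variables it selects. For a Gaussian design this proportion converges, in a window of width $n^{-1/2}$, to a value given by a Parisi formula. An affine structure in that formula shows that the transition is continuous. Either the errors or the spurious predictors are assumed normal.

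*MSC2020 subject classifications:* Primary 62J05, 62H12; secondary 60B20, 82B44

*Keywords:* AIC; $C_p$; Critical window; Multi-response regression; Parisi formula; Variable selection

## 1. Introduction

We work with the multivariate linear regression model
$$Y=X\Theta+E\Sigma^{1/2}.\tag{1.1}$$
Here $Y$ is the $n\times p$ response matrix, $X=(x_1,\dots,x_k)$ the $n\times k$ design, $\Theta=(\theta_1,\dots,\theta_k)'$ the coefficient matrix, $E$ the error matrix, and $\Sigma$ is positive definite. The true model $\mathbf j_*\subset\omega=\{1,\dots,k\}$ indexes the nonzero rows of $\Theta$. The other predictors are called spurious.

For $\mathbf j\subset\omega$, let $Q_{\mathbf j}$ project onto the orthogonal complement of the columns of $X_{\mathbf j}=(x_i,i\in\mathbf j)$, and put $n\hat\Sigma_{\mathbf j}=Y'Q_{\mathbf j}Y$. Up to additive constants, the criteria of Akaike (1973) and Mallows (1973) are
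$$A_{\mathbf j}=n\log|\hat\Sigma_{\mathbf j}|+2p|\mathbf j|,\qquad C_{\mathbf j}=(n-k)\operatorname{tr}(\hat\Sigma_\omega^{-1}\hat\Sigma_{\mathbf j})+2p|\mathbf j|.\tag{1.2}$$
Their minimizers are denoted by $\hat{\mathbf j}_A$ and $\hat{\mathbf j}_C$.

Both rules are inconsistent when $p$ and $k$ are fixed. For fixed $k$ and $p/n\to c>0$, Fujikoshi et al. (2014) and Yanagihara et al. (2015) showed that AIC can be consistent when $c<0.797$, and $C_p$ when $c<1/2$. Bai et al. (2022) also let $k/n\to\alpha$, and introduced
$$\phi(\alpha,c)=2c+\frac1\alpha\int_0^\alpha\log\Big(1-\frac c{1-u}\Big)du,\qquad \psi(\alpha,c)=\frac{c(1-\alpha-2c)}{1-\alpha-c},$$
with $\phi$ extended to $\alpha=0$ by continuity. For polynomially many candidate models and a sufficient signal, they proved that AIC is strongly consistent if $\phi>0$ and over-specifies if $\phi<0$. The same holds for $C_p$ with $\psi$. Bai et al. (2023) later obtained joint normal limits for finitely many statistics that each delete one variable.

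These results do not say what is selected when $\phi=0$ or $\psi=0$, and we know of no work on this question. It cannot be settled by laws of large numbers or by the joint law of finitely many criteria. When $\psi=0$, for example, all of the exponentially many over-specified models tie to first order.

The paper makes two contributions. First, we determine the transition of AIC. With many predictors it is a single jump from the true model to the full model, whose law does not depend on the design. We find sharp constants for the number of predictors needed for this, and for the smaller number at which a partial jump appears. Second, we show that the transition of $C_p$ does depend on the design, and we compute it for orthogonal and Gaussian designs. In the Gaussian case, minimizing $C_p$ is asymptotically the ground state problem of a mixed spin glass.

Several ingredients are borrowed. The first-order profiles of the criteria, concave in the model size for AIC and linear for $C_p$, are in Lemma 5.1 of Bai et al. (2022). Asymptotic normality of a single Wilks statistic is known (Bai et al., 2013; He et al., 2021). Our Gaussian comparison uses the interpolation of Chatterjee (2005), in the form given to it by Nourdin et al. (2014). Parisi formulas have been applied to other optimization problems with a size constraint, such as unbalanced cuts (Jagannath and Sen, 2017).

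Section 2 lists the conditions and Section 3 states the results. The theorems are proved in Section 4 and the supporting results in Section 5. Section 6 concludes.

## 2. Notation and statements of conditions

Put $k_*=|\mathbf j_*|$, $K=k-k_*$, $N=n-k_*$, $\alpha_k=k/n$ and $c_n=p/n$. The selected proportions of spurious variables are
$$\hat\rho_A=|\hat{\mathbf j}_A\setminus\mathbf j_*|/K,\qquad\hat\rho_C=|\hat{\mathbf j}_C\setminus\mathbf j_*|/K.$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L^q}$ for the spectral, Frobenius and $L^q$ norms. The letters $z,z'$ denote independent standard normal variables, and $\Phi$ is their distribution function. Constants $C$ may change from line to line.

The conditions are as follows.

**(A1)** $k\to\infty$, $c_n\to c\in(0,1)$ and $\alpha_k\to\alpha\in[0,1-c)$.

**(A2)** The set $\mathbf j_*$ is fixed, and every subset of $\omega$ is a candidate.

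**(A3)** The matrix $X_{\mathbf j_*}$ is non-random, $X$ and $E$ are independent, and $(X,E)$ has rank $k+p$ almost surely. Moreover, either (a) the entries of $E$ are i.i.d. $N(0,1)$, or (b) the rows of $X_{\omega\setminus\mathbf j_*}$ are i.i.d. centred normal vectors.

**(A4)** With probability tending to one, every $i\in\mathbf j_*$ satisfies
$$\|Q_{\omega\setminus\{i\}}x_i\|\,\|\Sigma^{-1/2}\theta_i\|\ge(1+e^{k_*})\|E\|.$$

Let $R$ be the Gram matrix of the unit vectors $Q_{\mathbf j_*}x_i/\|Q_{\mathbf j_*}x_i\|$, $i\notin\mathbf j_*$. The design is *nearly orthogonal* if $\|R-I\|\to0$ in probability. It is *standard Gaussian* if $X_{\omega\setminus\mathbf j_*}$ has i.i.d. $N(0,1)$ entries.

**Remark 2.1.** (i) Case (a) allows any design of full rank. Case (b) needs no moments and no independence among the errors. (ii) Condition (A4) only serves to exclude under-specified models. In case (a), $\|E\|\le2\sqrt n$ with probability tending to one, so bounded signals are allowed. (iii) A standard Gaussian design is nearly orthogonal when $\alpha=0$.

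## 3. Main results

### 3.1. Preliminary results on Gaussian processes

We use three known facts.

**(F1)** Let $g,\tilde g$ be centred Gaussian vectors of length $M$. If $\mathbb E(g_i-g_j)^2\le\mathbb E(\tilde g_i-\tilde g_j)^2$ for all $i,j$, then $\mathbb E\max g\le\mathbb E\max\tilde g$ (Sudakov–Fernique). If these second moments differ by at most $\delta$, then $|\mathbb E\max g-\mathbb E\max\tilde g|\le\sqrt{\delta\log M}$ (Chatterjee, 2005).

**(F2)** A locally Lipschitz function $f$ of a standard normal vector satisfies $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\|\,|\nabla f|\,\|_{L^q}$ for $q\ge2$ (Pisier, 1986).

For the third fact, let $\mathcal G$ be the set of nonnegative, nondecreasing, right-continuous step functions on $[0,1)$. For $\gamma\in\mathcal G$, put $\Psi_\gamma(1,x)=|x|$. Whenever $\gamma=b$ on $[s,t)$, put
$$\Psi_\gamma(s,x)=b^{-1}\log\mathbb E\exp\{b\,\Psi_\gamma(t,x+\sqrt{t-s}\,z)\},$$
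read as $\mathbb E\Psi_\gamma(t,x+\sqrt{t-s}\,z)$ if $b=0$. Then $\Psi_\gamma$ is 1-Lipschitz in $x$. By Jensen's inequality it is nondecreasing in $\gamma$.

**(F3)** Let $\chi(q)=\sum_{r\ge1}b_rq^r$ have positive coefficients, radius of convergence greater than one, and $\chi'(1)=1$. Put $t_0=\chi'(0)$, and let $q(t)$, $t_0\le t\le1$, be the inverse of $\chi'$ on $[0,1]$. Let $H$ be a centred Gaussian process on $\{\pm1\}^K$ with covariance $K\chi(\tau\cdot\tilde\tau/K)$. Then, for each real $y$,
$$\frac1K\max_\tau\Big\{H(\tau)+y\sum_i\tau_i\Big\}\to\inf_{\gamma\in\mathcal G,\ \gamma=0\text{ on }[0,t_0)}\Big\{\Psi_\gamma(0,y)-\frac12\int_{t_0}^1q(t)\gamma(t)\,dt\Big\}\tag{3.1}$$
in probability.

This is the zero-temperature Parisi formula of Auffinger and Chen (2017), in the form with i.i.d. external fields stated in Sellke (2021, Theorem 1). The fields here are $N(y,b_1)$, and we have changed time by $t=\chi'(q)$. Step functions suffice because the functional is continuous in $L^1$.

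The next proposition links these facts to regression.

**Proposition 3.1.** *Let $n/C_0\le p\le n$. Let $T$ be a non-random symmetric $p\times p$ matrix with eigenvalues in $[1/(C_0n),C_0/n]$, and let $U$ be $K\times p$ with i.i.d. $N(0,1)$ entries. Put*
$$Z(P)=\frac{\operatorname{tr}(PUTU')-\operatorname{tr}P\operatorname{tr}T}{\sqrt{2\operatorname{tr}T^2}}.$$
*Let $\mathcal P$ consist of $M$ orthogonal projections of rank at most $r$, where $r\ge1$ and $\ell=\log(2M)\le n$. Let $g$ be a centred Gaussian process with $\mathbb Eg(P)g(\tilde P)=\operatorname{tr}P\tilde P$. Then, with $C$ depending only on $C_0$,*
$$\big|\mathbb E\max_{\mathcal P}Z-\mathbb E\max_{\mathcal P}g\big|\le C\{(r\ell^3/n)^{1/4}+\ell/\sqrt n\},\qquad\big\|\max_{\mathcal P}Z-\mathbb E\max_{\mathcal P}Z\big\|_{L^4}\le C\sqrt r.$$
*Both bounds also hold for $-Z$.*

### 3.2. The AIC and $C_p$ selection rules on their boundaries

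Define
$$\sigma^2=\frac{2c}{1-c},\qquad s_n^2=2\log\frac{(1-\alpha_k)(1-c_n)}{1-\alpha_k-c_n},\qquad\mathcal E_0(\rho)=\Phi'(\Phi^{-1}(\rho)).$$
Let $\Omega_n$ be the event that, for every real $a$, every minimizer of $\log|\hat\Sigma_{\mathbf j}|+a|\mathbf j|$ over $\mathbf j\supset\mathbf j_*$ is either $\mathbf j_*$ or $\omega$.

**Theorem 3.2** (AIC is all or nothing). *Assume (A1)–(A4).*

*(1) Suppose $\liminf k^2/(n\log n)>8(1-c)/c$, which holds whenever $\alpha>0$. Then $\mathbb P(\Omega_n)\to1$, $\mathbb P(\hat{\mathbf j}_A\in\{\mathbf j_*,\omega\})\to1$, and*
$$\mathbb P(\hat{\mathbf j}_A=\mathbf j_*)=\Phi\Big(\frac{k\phi(\alpha_k,c_n)-k_*\{2c_n+\log(1-c_n)\}}{s_n}-\frac{s_n}4\Big)+o(1).\tag{3.2}$$

*(2) Suppose $\limsup k^2/(n\log n)<8(1-c)/c$ and the design is nearly orthogonal. Then $\mathbb P(\Omega_n)\to0$.*

The hypotheses of the next theorem force $2c+\log(1-c)=0$, so that $c\approx0.797$.

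**Theorem 3.3** (Onset of the jump). *Assume (A1)–(A4) and a nearly orthogonal design. Suppose $k/\sqrt n\to\kappa\in[0,\infty)$ and $\sqrt n\,\phi(\alpha_k,c_n)/\sigma\to h\in\mathbb R$. Put*
$$\lambda=\kappa\sigma/4,\qquad\kappa_c=2\sqrt{\pi(1-c)/c}\approx1.79.$$
*For $h>0$, let $r_\lambda(h)$ be the unique solution in $(0,1/2)$ of*
$$\rho=\Phi\big(\lambda(2\rho-1)-h\big),\tag{3.3}$$
*and put $r_\lambda(-h)=1-r_\lambda(h)$ and $r_\lambda(0)=1/2$.*

*(1) If $h\ne0$ or $\kappa\le\kappa_c$, then $\hat\rho_A\to r_\lambda(h)$ in probability.*

*(2) The function $r_\lambda$ is continuous if $\kappa\le\kappa_c$. It jumps at $0$ if $\kappa>\kappa_c$.*

Equation (3.3) is the zero-temperature equation of the mean-field Ising model in a Gaussian random field (Schneider and Pytte, 1977).

We turn to $C_p$. For $\alpha,\rho\in(0,1)$, put $q_\rho(t)=1-4(\alpha^{-1}-\rho)(t^{-1/2}-1)$ and
$$\mathcal E_\alpha(\rho)=\frac12\inf_{\gamma\in\mathcal G,\ y\in\mathbb R}\Big\{\Psi_\gamma(0,y)-(2\rho-1)y-\frac12\int_0^1q_\rho(t)\gamma(t)\,dt\Big\}.\tag{3.4}$$
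Set $\mathcal E_\alpha(0)=\mathcal E_\alpha(1)=0$ for all $\alpha\ge0$.

**Theorem 3.4** (Continuous transition of $C_p$). *Assume (A1)–(A4) and $(n-k-2p)/(4\sqrt p)\to h\in\mathbb R$, so that $\psi(\alpha,c)=0$.*

*(1) If the design is nearly orthogonal, then $\hat\rho_C\to\Phi(-h)$ in probability.*

*(2) If the design is standard Gaussian and $\alpha>0$, then $\hat\rho_C$ converges in probability to the unique maximizer $\rho_\alpha(h)$ of $\mathcal E_\alpha(\rho)-h\rho$ on $[0,1]$.*

*(3) The function $\rho_\alpha$ is nonincreasing, maps $\mathbb R$ onto $(0,1)$, and is Lipschitz with constant $\{(1-\alpha)\sqrt{2\pi}\}^{-1}$. It is not the function $h\mapsto\Phi(-h)$.*

**Theorem 3.5** (Every law occurs for $C_p$). *Assume (A1) with $\alpha>0$, (A2), standard normal errors, and $n-k-2p=O(1)$. Let $\mu$ be any probability measure on $[0,1]$. There are non-random sequences $X,\Theta$ satisfying (A3) and (A4) for which $\hat\rho_C$ converges in distribution to $\mu$.*

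**Remark 3.6.** The difference between the rules has a simple source. Each spurious variable uses up a residual degree of freedom, which makes the next one more attractive to AIC. The $C_p$ rule standardizes by the fixed matrix $\hat\Sigma_\omega$ and has no such feedback. On its boundary the choice is therefore left to the fluctuations, whose correlations are set by the design.

### 3.3. Recommendations

Near $\phi=0$, AIC should be used with care, because a failure means retaining every spurious variable. Formula (3.2) quantifies this risk without reference to $X$. At $\alpha=0.1$ the boundary is $c\approx0.726$. There, about 11 additional responses lower the leading term of (3.2) from $0.95$ to $0.05$, however large $n$ is.

For $C_p$, the relevant distance from the boundary is $(n-k-2p)/(4\sqrt p)$. Under a nearly orthogonal design, about $6.6\sqrt p$ additional responses are needed to raise the selected proportion from $0.05$ to $0.95$. By Theorem 3.5, no calibration of $C_p$ on its boundary is valid for all designs. These figures come from the limit formulas; we report no simulations.

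## 4. Proofs of Theorems 3.2–3.5

### 4.1. Preliminaries

The rules are unchanged by $Y\mapsto Y\Sigma^{-1/2}$, so we take $\Sigma=I$.

*Step 1: under-specified models.* Suppose $i\in\mathbf j_*\setminus\mathbf j$, and put $\bar{\mathbf j}=\mathbf j\cup\mathbf j_*$. Then
$$n\hat\Sigma_{\mathbf j}=E'Q_{\bar{\mathbf j}}E+B'B,\qquad B=Q_{\mathbf j}X\Theta+(Q_{\mathbf j}-Q_{\bar{\mathbf j}})E.$$
On the event in (A4), $\|B\|\ge\|Q_{\omega\setminus\{i\}}X\Theta\|-\|E\|\ge e^{k_*}\|E\|$. Hence
$$A_{\mathbf j}-A_{\bar{\mathbf j}}\ge n\log(1+e^{2k_*})-2pk_*>0,\qquad C_{\mathbf j}-C_{\bar{\mathbf j}}\ge(n-k)e^{2k_*}-2pk_*>0.$$
It therefore suffices to compare the models $\mathbf j_*\cup S$, where $S$ is a set of spurious indices. We relabel these indices as $[K]=\{1,\dots,K\}$.

*Step 2: reduction to normal errors.* Let $\tilde X$ and $\tilde E$ be $Q_{\mathbf j_*}X_{\omega\setminus\mathbf j_*}$ and $Q_{\mathbf j_*}E$, written in a fixed orthonormal basis of the range of $Q_{\mathbf j_*}$. The differences of the criteria depend on $\tilde E$ only through its column space. They are also invariant under a common rotation of $\tilde X$ and $\tilde E$.

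In case (b), let $O$ be an independent Haar orthogonal matrix. Then $(\tilde X,\tilde E)$ has the law of $(O'\tilde X,\tilde E)$, which is a rotation of $(\tilde X,O\tilde E)$. The column space of $O\tilde E$ is uniform and independent of $\tilde X$. So the joint law of $\tilde X'\tilde X$ and the differences is the same as in case (a), which we assume from now on.

*Step 3: canonical form.* Condition on $X$, and rotate so that the normalized columns of $\tilde X$ form $\binom{R^{1/2}}0$. Write $\tilde E=\binom U{U_0}$ accordingly, and put
$$\nu=n-k,\qquad W=U_0'U_0,\qquad T=W^{-1},\qquad F=UTU'.$$
Here $U$ is a $K\times p$ standard normal matrix, independent of $W\sim W_p(\nu,I)$.

Let $\Pi_S$ project $\mathbb R^K$ onto the span of the columns of $R^{1/2}$ indexed by $S$. Write $I-\Pi_S=H_SH_S'$ with $H_S'H_S=I$. Then $n\hat\Sigma_{\mathbf j_*\cup S}=W+U'(I-\Pi_S)U$. With $L_S=\log(|\hat\Sigma_{\mathbf j_*}|/|\hat\Sigma_{\mathbf j_*\cup S}|)$ and $L=L_{[K]}$, we obtain
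$$(A_{\mathbf j_*}-A_{\mathbf j_*\cup S})/n=L_S-2c_n|S|,\qquad L-L_S=\log|I+H_S'FH_S|,\tag{4.1}$$
$$(C_{\mathbf j_*}-C_{\mathbf j_*\cup S})/\nu=\operatorname{tr}(\Pi_SF)-2p|S|/\nu.\tag{4.2}$$

With probability tending to one, $T$ meets the hypothesis of Proposition 3.1, which we apply conditionally on $X$ and $W$. Moreover,
$$\operatorname{tr}T=\frac p{\nu-p}+O_p(n^{-1}),\qquad\operatorname{tr}T^2=\frac{p\nu}{(\nu-p)^3}\{1+o_p(1)\}.\tag{4.3}$$
These facts follow from the first two moments of the inverse Wishart law, the Marchenko–Pastur law, and the convergence of the extreme eigenvalues (Bai and Silverstein, 2010).

Let $I_S$ be the coordinate projection onto $S$. For a nearly orthogonal design, the formula for a projection gives
$$\max_S\|\Pi_S-I_S\|=o_p(1).\tag{4.4}$$

Finally, put
$$f(u)=\log\frac{1-u}{1-u-c_n},\qquad v=\sigma^2/n,\qquad D_S=L_S-\frac{|S|}KL.$$
Then $s_n^2=2\{f(\alpha_k)-f(0)\}$, which is of order $K/n$. If $\alpha=0$, then $f'\to\sigma^2/2$ uniformly on $[0,\alpha_k]$, and (4.3) gives
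$$\log(1+\operatorname{tr}T)=f(\alpha_k)+O_p(n^{-1}),\qquad\hat v:=\frac{2\operatorname{tr}T^2}{(1+\operatorname{tr}T)^2}=v\{1+o_p(1)\}.\tag{4.5}$$

The following three lemmas are proved in Section 5.

**Lemma 4.1.** *(i) $\mathbb EL=\sum_{s=k_*+1}^kf(s/n)+O(n^{-1})$, and $(L-\mathbb EL)/s_n$ is asymptotically $N(0,1)$.*

*(ii) There are numbers $b_n$, not depending on $X$, such that*
$$\mathbb P(D_S\ge0)\le\exp\{-b_n|S|(K-|S|)/K\}\quad\text{for all }S.$$
*They satisfy $b_n\ge n/C$ if $\alpha>0$, and $b_n\sim vK^2/32$ if $\alpha=0$.*

**Lemma 4.2.** *Let $\mathcal E=\mathcal E_0$ for a nearly orthogonal design, and $\mathcal E=\mathcal E_\alpha$ for a standard Gaussian design with $\alpha>0$. Then $\mathcal E$ is continuous on $[0,1]$, and*
$$\max_{0\le m\le K}\Big|K^{-1}\max_{|S|=m}Z(\Pi_S)-\mathcal E(m/K)\Big|=o_p(1).$$

**Lemma 4.3.** *For $0<\alpha<1$, the function $\mathcal E_\alpha(\rho)+(1-\alpha)\sqrt{\pi/2}\,\rho^2$ is concave, and $(1-\alpha)\mathcal E_0\le\mathcal E_\alpha<\mathcal E_0$ on $(0,1)$.*

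### 4.2. Proof of Theorem 3.2

Up to a term not depending on $S$, the criterion in the definition of $\Omega_n$ equals $|S|(a-L/K)-D_S$. Also $D_\emptyset=D_{[K]}=0$. Hence $\Omega_n$ occurs exactly when $D_S<0$ for all $S\ne\emptyset,[K]$; for necessity, take $a=L/K$.

The function $x^2/\log x$ is increasing for $x\ge2$, and is asymptotic to $2yn$ at $x=\sqrt{yn\log n}$. So the hypothesis of (1) implies $\liminf vK^2/(32\log K)>1$, and that of (2) implies $\limsup vK^2/(32\log K)<1$.

We first prove (1). For some $\eta\in(0,1/3)$ and all large $n$, $b_n\ge(1+3\eta)\log K$. We apply Lemma 4.1(ii), use the symmetry $m\leftrightarrow K-m$ of its bound, and split the sum at $m=\eta K$. This gives
$$\mathbb P(\Omega_n^c)\le2\sum_{1\le m\le K/2}\binom Km e^{-b_nm(K-m)/K}\le2\sum_{m\ge1}K^{-\eta m}+2^{K+1}K^{-\eta K/2}\to0.$$
By (4.1), up to an event of vanishing probability, AIC selects $\mathbf j_*$ if $L<2c_nK$ and $\omega$ otherwise. The trapezoidal rule gives
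$$\mathbb EL=n\int_0^{\alpha_k}f(u)\,du+\frac{s_n^2}4-k_*f(0)+O(n^{-1}).$$
Therefore
$$2c_nK-\mathbb EL=k\phi(\alpha_k,c_n)-k_*\{2c_n+\log(1-c_n)\}-s_n^2/4+o(s_n),$$
and (3.2) follows from Lemma 4.1(i).

Next we prove (2), in which $\alpha=0$. Write $I-\Pi_{[K]\setminus\{i\}}=w_iw_i'$ with unit vectors $w_i$. By (4.1),
$$D_{[K]\setminus\{i\}}=L/K-\log(1+w_i'Fw_i).$$
By (4.4), $\max_{i\ne j}(w_i'w_j)^2=o_p(1)$. Apply Proposition 3.1 with $r=1$, and use (F1) to compare $g$ with $K$ independent normal variables. For either sign,
$$\max_i\{\pm Z(w_iw_i')\}=\sqrt{2\log K}\,\{1+o_p(1)\}.$$
With (4.5), this yields
$$\min_i\log(1+w_i'Fw_i)=f(\alpha_k)-\sqrt{2v\log K}\,\{1+o_p(1)\}.$$
On the other hand, Lemma 4.1(i) gives $L/K=f(\alpha_k)-\{1+o(1)\}vK/4+o_p(\sqrt v)$. Since $\limsup(vK/4)/\sqrt{2v\log K}<1$, some $D_{[K]\setminus\{i\}}$ is positive with probability tending to one. ∎

### 4.3. Proof of Theorem 3.3

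Put $\Delta=F-(\operatorname{tr}T)I$ and $d=K-|S|$, and condition on $W$. Bernstein's inequality for $x'\Delta x$, applied on a $1/4$-net of the unit sphere, gives $\|\Delta\|=O_p(\sqrt{K/n})$.

We also need the norms $\Lambda_S=\|H_S'\Delta H_S\|_F$, uniformly in $S$. Direct calculation gives $\mathbb E\Lambda_S^2=d(d+1)\operatorname{tr}T^2$. The gradient of $\Lambda_S$ in $U$ has norm at most $2\|T\|\|U\|$. So (F2) gives $\|\Lambda_S-\mathbb E\Lambda_S\|_{L^q}\le C\sqrt{q/n}$ for $2\le q\le n$. We use $q=2$ to locate the mean, and $q=K$ to take a maximum over $2^K$ sets. The result is
$$\max_S\big|\Lambda_S-d\sqrt{\operatorname{tr}T^2}\big|=O_p(\sqrt{K/n}),\qquad\text{hence}\qquad\max_S\big|\Lambda_S^2-d^2\operatorname{tr}T^2\big|=O_p(K^{3/2}/n).$$

Now expand the logarithm of the determinant in (4.1):
$$L-L_S=d\log(1+\operatorname{tr}T)+\sqrt{\hat v}\,\{Z(I)-Z(\Pi_S)\}-\frac{\Lambda_S^2}{2(1+\operatorname{tr}T)^2}+O(K\|\Delta\|^3).$$
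We have $K=O(\sqrt n)$, $Z(I)=O_p(\sqrt K)$, and $2c_n-f(\alpha_k)=\phi(\alpha_k,c_n)-\{1+o(1)\}vK/4$. By (4.5), uniformly in $S$,
$$\frac{A_\omega-A_{\mathbf j_*\cup S}}n=\sqrt{\hat v}\,Z(\Pi_S)+d\,\phi(\alpha_k,c_n)-\frac{v\,d(K-d)}4+o_p(K\sqrt v).$$
Divide by $K\sqrt v$ and maximize over $|S|=\rho K$. Since $K\sqrt v/4\to\lambda$, Lemma 4.2 shows that the result converges, uniformly in $\rho$ and in probability, to
$$h+u(\rho)-h\rho,\qquad\text{where }u(\rho)=\mathcal E_0(\rho)-\lambda\rho(1-\rho).$$
So $\hat\rho_A$ converges to the maximizer of $u(\rho)-h\rho$ whenever that maximizer is unique.

The function $u$ is symmetric about $1/2$, and
$$u'(\rho)=-\Phi^{-1}(\rho)+\lambda(2\rho-1),\qquad u''(\rho)=2\lambda-1/\mathcal E_0(\rho).$$
Thus $u'$ is strictly convex on $(0,1/2]$, with $u'(0+)=\infty$ and $u'(1/2)=0$. Let $\rho_-$ be its smallest zero. Then $u'$ decreases strictly on $(0,\rho_-]$ and is nonpositive on $[\rho_-,1/2]$.

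For $h>0$, symmetry places every maximizer in $[0,1/2]$. The maximizer is therefore the unique root of $u'=h$ there, and this equation is (3.3). The root is continuous in $h$ and tends to $\rho_-$ as $h\downarrow0$. Negative $h$ follows by symmetry.

Finally, $\rho_-=1/2$ exactly when $u''(1/2)=2\lambda-\sqrt{2\pi}\le0$, that is, when $\kappa\le\kappa_c$. In that case $u$ is strictly concave, with maximizer $1/2$. ∎

### 4.4. Proof of Theorem 3.4

By (4.2), the $C_p$ rule maximizes $Z(\Pi_S)-h_n|S|$, where
$$h_n=\frac{2p/\nu-\operatorname{tr}T}{\sqrt{2\operatorname{tr}T^2}}.$$
By (4.3), the numerator is $p(\nu-2p)/\{\nu(\nu-p)\}+O_p(n^{-1})$. Since $\nu\sim2p$, the denominator is $\{2+o_p(1)\}/\sqrt p$. So $h_n\to h$ in probability.

By Lemma 4.2, $\hat\rho_C$ converges to the maximizer of $\mathcal E(\rho)-h\rho$. The maximizer is unique because $\mathcal E_0$ and, by Lemma 4.3, $\mathcal E_\alpha$ are strictly concave. As $\mathcal E_0'=-\Phi^{-1}$, this proves (1) and (2).

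For (3), the strong concavity in Lemma 4.3 gives
$$(\tilde h-h)\{\rho_\alpha(h)-\rho_\alpha(\tilde h)\}\ge(1-\alpha)\sqrt{2\pi}\,\{\rho_\alpha(h)-\rho_\alpha(\tilde h)\}^2.$$
This yields monotonicity and the Lipschitz bound. The inequality $\mathcal E_\alpha\ge(1-\alpha)\mathcal E_0$ forces infinite slopes at both endpoints, so $0<\rho_\alpha(h)<1$. Since $\mathcal E_\alpha$ is bounded, $\rho_\alpha(h)$ tends to $0$ as $h\to\infty$ and to $1$ as $h\to-\infty$.

Suppose that $\rho_\alpha(h)=\Phi(-h)$ for all $h$. The functions $h\mapsto\max_\rho\{\mathcal E(\rho)-h\rho\}$, for $\mathcal E=\mathcal E_\alpha$ and $\mathcal E=\mathcal E_0$, would then have the same derivative and the same limit $0$ at $+\infty$. Concave duality would give $\mathcal E_\alpha=\mathcal E_0$, contrary to Lemma 4.3. ∎

### 4.5. Proof of Theorem 3.5

The law of $F$ is invariant under orthogonal conjugation, so any nonsingular $K\times K$ matrix may replace $R^{1/2}$ in the definition of $\Pi_S$. Once the design is chosen, (A4) is met by taking $\theta_i$, $i\in\mathbf j_*$, large.

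*Step 1: a family of designs.* The degeneration used here is familiar from tropical geometry (Fink and Rincón, 2015). Partition $[K]$ into consecutive blocks, and let $\beta(i)$ be the number of the block containing $i$. Call $J\subset[K]$ *admissible* if $i\in J$ and $\beta(i')<\beta(i)$ imply $i'\in J$.

Choose $\vartheta_{ii}\in(0,1/K)$, and $\vartheta_{ij}\in(1,2)$ for $i\ne j$, so that these numbers and $1$ are rationally independent. Take the matrix with entries $\varepsilon^{2\beta(i)+\vartheta_{ij}}$.

The Plücker coordinates of its columns in $S$ are signed sums of powers of $\varepsilon$, with one power for each injection $\iota:S\to[K]$. The exponents $\sum_{j\in S}\{2\beta(\iota(j))+\vartheta_{\iota(j)j}\}$ are distinct. So the matrix is nonsingular for small $\varepsilon$, and $\Pi_S\to I_{J(S)}$ as $\varepsilon\to0$. Here $J(S)$ is the image of the injection with the smallest exponent.

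Moving a value of $\iota$ to an unused row in an earlier block lowers the exponent, so $J(S)$ is admissible. Admissible sets of equal size have equal sums of $\beta$. Also, the identity is the only injection with $\sum_j\vartheta_{\iota(j)j}<1$. Hence $J(S)=S$ when $S$ is admissible.

Fix $\varepsilon$ so small that $\max_S\|\Pi_S-I_{J(S)}\|\le n^{-2}$, and put $\xi_i=F_{ii}-2p/\nu$. Note that $\operatorname{tr}F=O_p(n)$. By (4.2), $\hat\rho_C=|\hat J|/K$, where $\hat J$ maximizes $\sum_{i\in J}\xi_i$ over admissible $J$ up to an error $o_p(1)$.

*Step 2: the partial sums.* Given $W$, the $\xi_i$ are i.i.d. By (4.3) and $\nu-2p=O(1)$, their mean is $O_p(n^{-1})$ and their variance is $\{4+o_p(1)\}/p$. Each is a shifted sum of $p$ independent $\chi^2_1$ variables with weights of order $1/n$. Put $V(l)=\sum_{i\le l}\xi_i$. Kolmogorov's inequality and Lyapunov's theorem give the following facts.

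1. $V^*:=\max_l|V(l)|=O_p(1)$.
2. Given $W$, an increment of $V$ over a fixed positive proportion of $[K]$ is asymptotically normal, with variance bounded away from zero. This uses $\alpha>0$.
3. For a non-random set $B$ of size $O(\sqrt n)$, $\sum_{i\in B}\xi_i^+=|B|\sqrt{2/(\pi p)}+o_p(1)$.

For the third fact, $\sqrt p\,\mathbb E(\xi_i^+\mid W)\to2\mathbb Ez^+$ in probability, and the conditional variance of the sum is $O_p(n^{-1/2})$.

*Step 3: choice of the blocks.* First let $\mu=\sum_{s=1}^rw_s\delta_{x_s}$, with distinct $x_s\in(0,1)$ and all $w_s>0$. Put $l_s=\lfloor x_sK\rfloor$. We invert the choice probabilities, as is done in discrete choice models (Hotz and Miller, 1993). The convex function
$$b\mapsto\mathbb E\max_s\{V(l_s)+b_s\}-\sum_sw_sb_s$$
is unchanged when a constant is added to all $b_s$, and it is coercive modulo constants. It is differentiable because ties have probability zero. At a minimizer $b=b(n)$, the index $s$ therefore maximizes $V(l_s)+b_s$ with probability exactly $w_s$. By fact 1, the differences $b_s-b_{s'}$ stay bounded in $n$.

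Given $\eta>0$, choose $b_0>1$ with $\limsup\mathbb P(2V^*\ge b_0-1)<\eta$, and normalize so that $\min_sb_s=b_0$. For each $s$, make a block of the $\lceil b_s\sqrt{\pi p/2}\rceil$ indices following $l_s$. Make every other index a block by itself.

An admissible set is now either an initial segment, or the union of $[l_s]$ and a subset of the block following $l_s$. By fact 3, the best value among sets of the latter form is $V(l_s)+b_s+o_p(1)$. With probability at least $1-\eta-o(1)$, this exceeds the value of every initial segment by at least $1/2$. By fact 2, the $o_p(1)$ errors change the winning index $s$ with probability $o(1)$. When $s$ wins, $\hat\rho_C=x_s+o(1)$.

So the bounded Lipschitz distance between $\mu$ and the law of $\hat\rho_C$ has limit superior at most $2\eta$. Measures of the form considered are weakly dense, and $\eta$ is arbitrary. A diagonal choice of designs completes the proof. ∎

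## 5. Proofs of Proposition 3.1 and Lemmas 4.1–4.3

### 5.1. Proof of Proposition 3.1

Put $\Xi(P,\tilde P)=\operatorname{tr}(U'P\tilde PUT^2)/\operatorname{tr}T^2$, which has mean $\operatorname{tr}P\tilde P$. The vector field $U\mapsto PUT$ has divergence $\operatorname{tr}P\operatorname{tr}T$, and $\nabla Z(P)=2PUT/\sqrt{2\operatorname{tr}T^2}$. For smooth $G$ with bounded derivatives, Gaussian integration by parts therefore gives
$$\mathbb E\{Z(P)G(Z)\}=\sum_{\tilde P}\mathbb E\{\Xi(P,\tilde P)\,\partial_{\tilde P}G(Z)\}.\tag{5.1}$$

Each $\Xi(P,\tilde P)$ is a Gaussian quadratic form, with matrix $T^2\otimes(P\tilde P+\tilde PP)/(2\operatorname{tr}T^2)$. This matrix has spectral norm at most $C/n$ and Frobenius norm at most $C\sqrt{r/n}$. Put $\delta=\max_{P,\tilde P}|\Xi(P,\tilde P)-\operatorname{tr}P\tilde P|$. Bernstein's inequality and a union bound over $M^2$ pairs give
$$\|\delta\|_{L^2}\le C(\sqrt{r\ell/n}+\ell/n).\tag{5.2}$$

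Let $G_\beta(x)=\beta^{-1}\log\sum_Pe^{\beta x_P}$. Then $0\le G_\beta(x)-\max_Px_P\le\ell/\beta$, and the absolute values of the second partial derivatives of $G_\beta$ sum to at most $2\beta$. Take $g$ independent of $Z$. By (5.1) and its Gaussian counterpart,
$$\Big|\frac d{dt}\mathbb EG_\beta(\sqrt t\,Z+\sqrt{1-t}\,g)\Big|=\frac12\Big|\sum_{P,\tilde P}\mathbb E\big[\{\Xi(P,\tilde P)-\operatorname{tr}P\tilde P\}\,\partial_P\partial_{\tilde P}G_\beta\big]\Big|\le\beta\,\mathbb E\delta.$$
So the expected maxima differ by at most $\beta\,\mathbb E\delta+\ell/\beta$. Optimizing over $\beta$ and using (5.2) gives the first bound.

Almost everywhere, $|\nabla\max Z|^2\le2\max_P\Xi(P,P)\le2(r+\delta)$. Since $\|\delta\|_{L^2}\le Cr$, (F2) gives the second bound. Replacing $Z$ by $-Z$ leaves $\Xi$ unchanged. ∎

### 5.2. Proof of Lemma 4.1

Fix $S$ with $|S|=m$, and rotate so that $\Pi_S=I_{[m]}$. Let $u_i'$ be the rows of $U$, and put
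$$W_t=W+\sum_{i>t}u_iu_i',\qquad\eta_t=\log(|W_{t-1}|/|W_t|).$$
Then $L_S=\sum_{t\le m}\eta_t$ and $L=\sum_{t\le K}\eta_t$. By the classical decomposition of Wilks's statistic (Anderson, 2003, Section 8.4), the $e^{-\eta_t}$ are independent $\mathrm{Beta}(a_t,p/2)$ variables, with $a_t=(N-p-t+1)/2$.

Put $G(x)=\log\Gamma(x)-\log\Gamma(x+p/2)$. Then $\log\mathbb Ee^{\theta\eta_t}=G(a_t-\theta)-G(a_t)$ for $\theta<a_t$. For $x$ of order $n$,
$$-G'(x)=\log\frac{2x+p-1}{2x-1}+O(n^{-2}),\qquad G''(x)=\frac1x-\frac1{x+p/2}+O(n^{-2}).$$
Hence $\mathbb E\eta_t=f((k_*+t)/n)+O(n^{-2})$, and $\sum_tG''(a_t)\sim s_n^2$. Since $1/s_n=o(n)$, Taylor's formula shows that the cumulant generating function of $(L-\mathbb EL)/s_n$ tends to $\theta^2/2$. This proves (i).

For (ii), write $D_S=\sum_tw_t\eta_t$ with $w_t=1_{\{t\le m\}}-m/K$. Then $|w_t|\le1$, and $\sum_tw_t^2=m(K-m)/K=:d$. For $0<\theta\le a_K/2$, let $v_-$ and $v_+$ be the minimum and maximum of $G''$ on $[a_K-\theta,a_1+\theta]$. We have $\mathbb E\eta_{t+1}-\mathbb E\eta_t\ge v_-/2$. The average of $t'-t$ over $t\le m<t'$ is $K/2$, so
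$$\mathbb ED_S=-\frac1K\sum_{t\le m<t'}(\mathbb E\eta_{t'}-\mathbb E\eta_t)\le-\frac{v_-Kd}4.$$
Consequently,
$$\mathbb P(D_S\ge0)\le\mathbb Ee^{\theta D_S}\le\exp\{-d\,(\theta v_-K/4-\theta^2v_+/2)\}.$$
If $\alpha=0$, take $\theta=K/4$, for which $v_\pm\sim v$. If $\alpha>0$, then $v_\pm$ lie between fixed positive multiples of $1/n$, and we take $\theta$ to be a small fixed multiple of $K$. ∎

### 5.3. Proof of Lemma 4.2

*Step 1: reduction to a fixed proportion.* Put $e_n(m)=K^{-1}\mathbb E\{\max_{|S|=m}g(\Pi_S)\mid X\}$. Apply Proposition 3.1 to each size $m$, with $r=K$ and $\ell\le K$. After division by $K$, the bias is $O(n^{-1/4})$ and the fourth central moment is $O(K^{-2})$. A union bound over $m$ gives
$$\max_m\Big|K^{-1}\max_{|S|=m}Z(\Pi_S)-e_n(m)\Big|=o_p(1).$$

For $S\subset\tilde S$, the variance of $g(\Pi_{\tilde S})-g(\Pi_S)$ is $|\tilde S|-|S|$. There are at most $3^K$ such pairs, so
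$$|e_n(m)-e_n(\tilde m)|\le\sqrt{2(\log3)|m-\tilde m|/K}.$$
Also $e_n(0)=e_n(K)=0$. It thus suffices to prove that $e_n(m)\to\mathcal E(\rho)$ in probability whenever $m/K\to\rho\in(0,1)$. Uniformity and the continuity of $\mathcal E$ then follow.

*Step 2: nearly orthogonal designs.* By (4.4), $\operatorname{tr}\Pi_S\Pi_{\tilde S}=|S\cap\tilde S|+o_p(K)$ uniformly. By (F1), we may replace $g(\Pi_S)$ by $\sum_{i\in S}z_i$, with independent standard normal $z_i$. The expected sum of the largest $m$ of these, divided by $K$, tends to $\mathbb E[z1_{\{z>\Phi^{-1}(1-\rho)\}}]=\mathcal E_0(\rho)$.

*Step 3: the covariance for a Gaussian design.* Let $|S|=|\tilde S|=m$ and $|S\cap\tilde S|=l$. After the common columns are projected out, the two remaining spans are independent and uniform in a space of dimension $N-l$. So $\operatorname{tr}\Pi_S\Pi_{\tilde S}$ has the law of $l+\|POP\|_F^2$, where $P$ is a projection of rank $m-l$ and $O$ is Haar distributed on $SO(N-l)$. Its mean is $l+(m-l)^2/(N-l)$.

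The map $O\mapsto\|POP\|_F^2$ is $2\sqrt K$-Lipschitz in the Frobenius norm. By concentration on $SO(N-l)$ (Meckes, 2019, Theorem 5.17), a deviation of size $x$ from the mean has probability at most $2\exp\{-(N-l-2)x^2/(CK)\}$. Take $x=n^{2/3}$ and sum over at most $4^K$ pairs. We obtain, uniformly,
$$K^{-1}\operatorname{tr}\Pi_S\Pi_{\tilde S}=\zeta(l/K)+o_p(1),\qquad\zeta(u)=u+\frac{\alpha(\rho-u)^2}{1-\alpha u}=\alpha\rho^2+\frac{(1-\alpha\rho)^2u}{1-\alpha u}.$$

Encode $S$ by $\tau\in\{\pm1\}^K$, with $\tau_i=1$ exactly on $S$. If $q=\tau\cdot\tilde\tau/K$, then $l/K=m/K-(1-q)/4$. Define
$$\chi(q)=4\{\zeta(\rho-(1-q)/4)-\zeta(\rho-1/4)\},$$
so that
$$\chi'(q)=\Big\{\frac{1-\alpha\rho}{1-\alpha\rho+\alpha(1-q)/4}\Big\}^2.\tag{5.3}$$
This $\chi$ satisfies the hypotheses of (F3). The inverse of $\chi'$ is $q_\rho$, and
$$(1-\alpha)^2\le\chi'(q)\le1\qquad(-1\le q\le1).\tag{5.4}$$
Let $H$ be the corresponding process. On sets of size $m$, the second moments of the increments of $g$ and of $H/2$ agree up to $o_p(K)$, uniformly. By (F1),
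$$2e_n(m)=K^{-1}\mathbb E\max_{\sum\tau_i=2m-K}H(\tau)+o_p(1).\tag{5.5}$$

*Step 4: the class of functions $\gamma$.* Let $\mathcal M(y)$ be the limit in (3.1). We have $q_\rho<0$ on $(0,t_0)$, and $\Psi_\gamma$ is monotone in $\gamma$. So replacing any $\gamma\in\mathcal G$ by $\gamma1_{[t_0,1)}$ does not increase $\Psi_\gamma(0,y)-\frac12\int_0^1q_\rho\gamma$.

Let $\mathcal G_\alpha$ consist of the $\gamma\in\mathcal G$ that vanish on $[0,(1-\alpha)^2)$. Since $t_0\ge(1-\alpha)^2$ by (5.4),
$$\mathcal M(y)=\inf_{\gamma\in\mathcal G}\Big\{\Psi_\gamma(0,y)-\frac12\int_0^1q_\rho\gamma\Big\}=\inf_{\gamma\in\mathcal G_\alpha}\Big\{\Psi_\gamma(0,y)-\frac12\int_0^1q_\rho\gamma\Big\}.\tag{5.6}$$
For $\gamma\in\mathcal G_\alpha$, the function $\Psi_\gamma(0,\cdot)$ is the convolution of a 1-Lipschitz function with the $N(0,(1-\alpha)^2)$ density. Therefore
$$\partial_y^2\Psi_\gamma(0,y)\le\ell_\alpha:=\frac{\sqrt{2/\pi}}{1-\alpha}.\tag{5.7}$$
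Thus $\mathcal M(y)-\ell_\alpha y^2/2$ is concave. Since $\mathcal M$ is also convex, being a limit of convex functions, it is differentiable.

*Step 5: the size constraint.* Constant configurations $\tau$ show that $\mathcal M(y)\ge|y|$. So $\mathcal M(y)-(2\rho-1)y$ attains its minimum at some $y_0$, where $\mathcal M'(y_0)=2\rho-1$. By (5.6), this minimum equals $2\mathcal E_\alpha(\rho)$. By (3.1) at $y_0$, the constrained maximum in (5.5) is at most $2K\mathcal E_\alpha(\rho)+o_p(K)$.

For the reverse inequality, let $\tau^*$ maximize $H(\tau)+y_0\sum\tau_i$ without constraint. Then $K^{-1}\sum\tau_i^*$ is a subgradient at $y_0$ of the convex function on the left of (3.1). It therefore tends in probability to $\mathcal M'(y_0)=2\rho-1$. So $\tau^*$ meets the constraint after $o_p(K)$ sign changes.

If two configurations differ in at most $\varepsilon K$ places, then by (5.4) the increment of $H$ between them has variance at most $4\varepsilon K$. The expected maximum of all such increments is at most $CK\sqrt\varepsilon$. Hence the sign changes cost only $o_p(K)$.

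The constrained maximum is thus $2K\mathcal E_\alpha(\rho)+o_p(K)$. Its variance is $O(K)$ by (F2), so its mean has the same asymptotic value. Now (5.5) completes the proof. ∎

### 5.4. Proof of Lemma 4.3

By (5.6), the infimum in (3.4) may be taken over $\mathcal G_\alpha$. Neither this class nor $\Psi_\gamma$ depends on $\rho$, and $q_\rho$ is affine in $\rho$. The last two properties come from the particular form of (5.3).

Put $u=2\rho-1$ and substitute $y=w+u/\ell_\alpha$. Then $2\mathcal E_\alpha(\rho)+u^2/(2\ell_\alpha)$ is the infimum over $\gamma\in\mathcal G_\alpha$ and $w\in\mathbb R$ of
$$\Psi_\gamma(0,w+u/\ell_\alpha)-\frac{u^2}{2\ell_\alpha}-uw-\frac12\int_0^1q_\rho\gamma.$$
By (5.7), each of these functions is concave in $u$, and hence so is their infimum. Since $1/\ell_\alpha=(1-\alpha)\sqrt{\pi/2}$, the first assertion holds on $(0,1)$. It extends to $[0,1]$ by continuity.

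By (5.4), the increments of $H$ dominate those of $(1-\alpha)\sum_iz_i\tau_i$ in second moment. So (F1) and Steps 2 and 5 above give $\mathcal E_\alpha\ge(1-\alpha)\mathcal E_0$.

For the strict upper bound, take $y=\Phi^{-1}(\rho)$ and $\gamma=\varepsilon1_{[1-\delta^2,1)}$ in (3.4). At $\varepsilon=0$, the expression in braces equals $\mathbb E|y+z|-(2\rho-1)y=2\mathcal E_0(\rho)$. Twice its right derivative in $\varepsilon$ at $0$ is
$$\mathbb E\operatorname{Var}\big(|y+\sqrt{1-\delta^2}\,z+\delta z'|\ \big|\ z\big)-\int_{1-\delta^2}^1q_\rho(t)\,dt.$$
The variance of $|x+\delta z'|$ is always at most $\delta^2$. When $|x|\le\delta$ it is at most $(1-\eta)\delta^2$, for an absolute constant $\eta>0$. For small $\delta$, the first term is therefore at most $\delta^2-\eta'\delta^3$, where $\eta'>0$ depends only on $\rho$. The integral is $\delta^2+O(\delta^4)$. So the derivative is negative for small $\delta$, and $\mathcal E_\alpha(\rho)<\mathcal E_0(\rho)$. ∎

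## 6. Conclusion and discussion

To first order, AIC and $C_p$ differ only in where their consistency ends. The results above show that they also differ in how it ends. When $k$ is proportional to $n$, AIC passes from the true model to the full model in one step, in the same way for every design. The $C_p$ rule admits spurious variables gradually for orthogonal and Gaussian designs, at different rates. For general designs it can have any limit law, although the designs constructed in Theorem 3.5 are extremely ill-conditioned.

Unlike Bai et al. (2022), we need normality of either the errors or the spurious predictors, and our limits hold in probability or in distribution rather than almost surely. For a fixed design with non-normal errors, the limit theorems of Bai et al. (2023) suggest that the fourth cumulant will enter the constants. That case remains open, as does the form of $\rho_\alpha$ for correlated Gaussian predictors.

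## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In *Second International Symposium on Information Theory*, 267–281. Akadémiai Kiadó.

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Auffinger, A. and Chen, W.-K. (2017). Parisi formula for the ground state energy in the mixed $p$-spin model. *Ann. Probab.* **45**, 4617–4631.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2022). Asymptotics of AIC, BIC and $C_p$ model selection rules in high-dimensional regression. *Bernoulli* **28**, 2375–2403.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2013). Testing linear hypotheses in high-dimensional regressions. *Statistics* **47**, 1207–1223.

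Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Fink, A. and Rincón, F. (2015). Stiefel tropical linear spaces. *J. Combin. Theory Ser. A* **135**, 291–331.

Fujikoshi, Y., Sakurai, T. and Yanagihara, H. (2014). Consistency of high-dimensional AIC-type and $C_p$-type criteria in multivariate linear regression. *J. Multivariate Anal.* **123**, 184–200.

He, Y., Jiang, T., Wen, J. and Xu, G. (2021). Likelihood ratio test in multivariate linear regression: from low to high dimension. *Statist. Sinica* **31**, 1215–1238.

Hotz, V. J. and Miller, R. A. (1993). Conditional choice probabilities and the estimation of dynamic models. *Rev. Econom. Stud.* **60**, 497–529.

Jagannath, A. and Sen, S. (2017). On the unbalanced cut problem and the generalized Sherrington–Kirkpatrick model. arXiv:1707.09042.

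Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15**, 661–675.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nourdin, I., Peccati, G. and Viens, F. G. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* **124**, 1566–1581.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. **1206**, 167–241. Springer.

Schneider, T. and Pytte, E. (1977). Random-field instability of the ferromagnetic state. *Phys. Rev. B* **15**, 1519–1522.

Sellke, M. (2021). Optimizing mean field spin glasses with external field. arXiv:2105.03506; published in *Electron. J. Probab.* **29** (2024).

Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015). A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. *Electron. J. Stat.* **9**, 869–897.
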